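\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\E{\mathbb E}
\def\T{^{\rm T}}
\def\e{\varepsilon}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf A sharp fourth-root law for the stabilization of split equality and split feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.}
We determine how much stability a small change of the matrices can give to a convex feasibility problem. Consider a finite-dimensional split equality problem with $l$ equations and arbitrary nonempty closed convex constraint sets. We prove that every spectral-norm ball of radius $\e$ in the space of matrices contains a ball of radius $c\,\e\,l^{-1/4}$ over which the solution map is Lipschitz-like at every point of its graph. On the smaller ball, either all problems are regular or none has a nonzero solution. The constant $c$ is absolute, and the exponent $1/4$ is optimal already for systems $Ax=0$, $x\ge0$. In particular, every normalized homogeneous conic system lies within $\e\le1$ of one whose Renegar condition number is $O(l^{1/4}/\e)$, whatever the cone and the number of variables. For split feasibility problems with $m\times n$ matrices, $l$ can be replaced by $\min\{m,n\}$. In Hilbert spaces, stable operators remain dense if the sets are cones and the range space is separable. Examples show that neither assumption can be dropped.
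\end{quote}

\section{Introduction}

Fix nonempty closed convex sets $C\subset\R^n$ and $Q\subset\R^m$. The \textit{split feasibility problem} (SFP) of Censor and Elfving~\cite{CE} asks for a point of
$$S_1(A):=\{x\in C: Ax\in Q\},\qquad A\in\R^{m\times n}.$$
The \textit{split equality problem} (SEP) of Moudafi~\cite{Mou} asks for a point of
$$S(A,B):=\{(x,y)\in C\times Q: Ax=By\},\qquad A\in\R^{l\times n},\ B\in\R^{l\times m}.$$
These models include the feasibility problems of linear, second-order cone and semidefinite programming.

Huong, Xu and Yen~\cite{HXY} began the study of their stability under perturbations of the matrices. Recall that a set-valued map $\Phi$ is \textit{Lipschitz-like} at a point $(\bar p,\bar u)$ of its graph if, for some $\ell>0$,
$$\dist(u',\Phi(p))\le\ell\|p-p'\|$$
whenever $p,p'$ are near $\bar p$ and $u'\in\Phi(p')$ is near $\bar u$. The paper~\cite{HXY} gives a normal cone condition that is sufficient for this property of $S$ and $S_1$, and necessary at nonzero solutions. Its examples show a second kind of stability, in which zero is the only solution for all nearby data. Nonhomogeneous and nonconvex problems were later treated in~\cite{HXY2}, and general parametric families by Uderzo~\cite{Ude}.

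These results test a given problem. When the test fails, or holds only by a small margin, a further question arises:

\begin{quote}
\textit{If the matrices may be changed by $\e$, can one reach a stable problem, and how large a margin of stability can be guaranteed?}
\end{quote}

For cones, the margin is Renegar's distance to ill-posedness~\cite{Ren}; see also~\cite{Lew,Pen,DLR}. It governs both the sensitivity of solutions and the complexity of algorithms~\cite{BC}. In finite dimensions, ill-posed data are known to be rare. A related theorem of Borwein and Moors~\cite{BM} states that the image of a closed convex cone is stably closed outside a $\sigma$-porous set of matrices. The quantitative results we know concern random data; see Dunagan, Spielman and Teng~\cite{DST} and Amelunxen and B\"urgisser~\cite{AB}. Random perturbations, however, are far from optimal. A Gaussian perturbation of size $\e$ of the zero $l\times l$ matrix has smallest singular value of order $\e/l$~\cite{Ede}, while adding $\e$ to the singular values of any matrix gives the margin $\e$. For convex constraints there is no singular value decomposition to use.

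We show that the best margin that can be guaranteed for (SEP) is, up to absolute constants,
$$\e\,l^{-1/4}.$$
The lower bound (Theorems~\ref{main} and~\ref{conic}) holds for all nonempty closed convex $C,Q$, all initial matrices and all $\e>0$. It does not depend on the number of variables. The matching upper bound (Example~\ref{sharp}) uses only the nonnegative orthant. The stable problem we obtain may be of either of the two kinds above, and we prove its existence without giving an efficient way to compute it. To our knowledge, neither bound has appeared before.

The proof treats the equations in stages. Each stage either handles all remaining equations, or handles all but a fraction $\theta$ of them at a cost to later stages that is \textit{independent of $\theta$}. We borrow three classical devices: rank-one perturbations of conic systems~\cite{Ren,Pen}, the perceptron estimate~\cite{Nov}, and the volumetric proof of Kashin's theorem~\cite{Kas,Sza}. The upper bound adapts the extreme point argument used for Bernstein widths of $\ell_1$-balls~\cite{Pin}.

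Section~\ref{prelim} collects the tools. Section~\ref{sep} treats (SEP). Section~\ref{sfp} treats (SFP), including the Hilbert space case, and Section~\ref{concl} concludes.

Unless stated otherwise, spaces are finite-dimensional and Euclidean, and operators carry the spectral norm. We identify $(A,B)$ with the matrix $M=[A,-B]$ and write $S(M)$. A \textit{contraction} is a linear map of norm at most one. The closed unit ball is $\B$, the projection onto a closed convex set $K$ is $P_K$, and $(v\otimes f)z:=\langle f,z\rangle v$.

\section{Preliminaries}\label{prelim}

We first recall the stability criterion. Here $N(\cdot\,;\cdot)$ is the normal cone of convex analysis.

\begin{theorem}[{\cite[Theorems~3.1 and~4.1]{HXY}}]\label{crit}
Let $(x,y)\in S(A,B)$. If
\begin{equation}\label{cq}
(A\T)^{-1}(-N(x;C))\cap(B\T)^{-1}(N(y;Q))=\{0\},
\end{equation}
then $S$ is Lipschitz-like at $((A,B),(x,y))$. The converse holds if $(x,y)\ne0$. The same is true for $S_1$ at $(A,x)$, with $B=I$ and $y=Ax$ in~\eqref{cq}, and with $x\ne0$ in the converse.
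\end{theorem}

A vector $v$ belongs to the left side of~\eqref{cq} exactly when $\langle v,\cdot\rangle\ge0$ on $AC-BQ$. Call the problem \textit{regular} if $0\in{\rm int}(AC-BQ)$, with $B=I$ for (SFP). By separation, a problem is regular if and only if it is solvable and~\eqref{cq} holds at one, equivalently every, solution.

Let $K\subset Z$ be a closed convex cone and $M:Z\to Y$ a linear map, $Y\ne\{0\}$. Put
\begin{gather*}
\sur_K(M):=\inf_{\|v\|=1}\ \sup_{z\in K\cap\B}\langle v,Mz\rangle,\qquad
\inj_K(M):=\inf_{z\in K,\ \|z\|=1}\|Mz\|,\\
\rho_K(M):=\max\{\sur_K(M),\inj_K(M)\},
\end{gather*}
with $\inf\emptyset=\infty$. The first number is the radius of the largest ball about $0$ in $M(K\cap\B)$. A perturbation of norm $t$ changes each number by at most $t$.

Let $K^*:=\{f:\langle f,z\rangle\ge0\ \ \forall z\in K\}$. Moreau's decomposition gives
\begin{equation}\label{beta}
\beta(w):=\max_{f\in K^*\cap\B}\langle f,w\rangle=\|P_{K^*}w\|=\min_{z\in K}\|w+z\|,\qquad P_{K^*}w\in w+K,
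\end{equation}
and $\sur_K(M)=\min_{\|v\|=1}\|P_KM\T v\|=\min_{\|v\|=1}\dist(M\T v,-K^*)$.

\begin{remark}\label{renegar}
If $K\ne\{0\}$ is pointed, then $\rho_K(M)$ is the distance from $M$ to the ill-posed set $\{\rho_K=0\}$, and $\|M\|/\rho_K(M)$ is Renegar's condition number. We recall the proof. The open sets $\{\sur_K>0\}$ and $\{\inj_K>0\}$ are disjoint, since $Mz=-Mz'\ne0$ with $z,z'\in K$ gives $0\ne z+z'\in K\cap\ker M$. For minimizing unit vectors $v$ and $z$, the maps $M-v\otimes P_KM\T v$ and $M-Mz\otimes z$ have $\sur_K=0$ and $\inj_K=0$, respectively. So neither open set contains the closed ball of radius $\rho_K(M)$ about $M$. By connectedness, they do not cover it.
\end{remark}

For $E:X\to Y$, define $\Lambda_E:X\times Y\to Y$ by $\Lambda_E(x,y):=y+Ex$. If $\Gamma:X\times Y\to Y$ and $\|\Gamma\|\le t<1$, then $R:=I+\Gamma(0,\cdot)$ is invertible, and $E:=R^{-1}\Gamma(\cdot,0)$ satisfies
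\begin{equation}\label{normal}
\Lambda_0+\Gamma=R\Lambda_E,\qquad \|R\|\le1+t,\qquad \|E\|\le t/(1-t).
\end{equation}

The next two lemmas dispose of a bounded number of equations.

\begin{lemma}\label{schur}
Let $M=(M_1,M_2):Z\to Y_1\times Y_2$, $\|M_2\|\le2$, and $K':=K\cap\ker M_1$. If $\sur_K(M_1)\ge a$ and $\rho_{K'}(M_2)\ge b$, where $a,b\in(0,1]$, then $\rho_K(M)\ge ab/4$.
\end{lemma}

\begin{proof}
Suppose $\sur_{K'}(M_2)\ge b$ and $\|(y_1,y_2)\|\le1$. Choose $z_1\in K$ with $M_1z_1=y_1$ and $\|z_1\|\le1/a$. Choose $z_2\in K'$ with $M_2z_2=y_2-M_2z_1$ and $\|z_2\|\le3/(ab)$. Then $z_1+z_2\in K$ is a preimage of $(y_1,y_2)$ of norm at most $4/(ab)$.

Suppose $\inj_{K'}(M_2)\ge b$, $z\in K$ and $\|Mz\|\le1$. Choose $z_1\in K$ with $M_1z_1=-M_1z$ and $\|z_1\|\le1/a$. Then $z+z_1\in K'$, so $\|z+z_1\|\le3/(ab)$ and $\|z\|\le4/(ab)$.
\end{proof}

\begin{lemma}\label{few}
For every integer $s\ge1$ and every $\e\in(0,1]$ there is $c(s,\e)>0$ with the following property. For every closed convex cone $K\subset Z$ and every $M:Z\to\R^s$ with $\|M\|+\e\le2$, some $M'$ with $\|M'-M\|\le\e$ has $\rho_K(M')\ge c(s,\e)$.
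\end{lemma}

\begin{proof}
We may assume that $\|Mz_1\|<\e^2/64$ for a unit $z_1\in K$. Fix a unit $v\in\R^s$. If all unit vectors of $K$ are within $\e/4$ of $z_1$, then $\inj_K(M+\e v\otimes z_1)\ge\e/4$.

Otherwise take a unit $z_2\in K$ with $\|z_1-z_2\|>\e/4$, and choose the sign of $v$ so that $\langle v,Mz_2\rangle\le0$. The vector $g:=(z_1-z_2)/\|z_1-z_2\|$ satisfies $\langle g,z_1\rangle=-\langle g,z_2\rangle\ge\e/8$. Hence the row $M_1:=\langle M\T v+\frac\e2g,\cdot\rangle$ has $\sur_K(M_1)\ge\e^2/32$. This settles $s=1$. For $s>1$, apply induction with $\e/2$ to the remaining rows and the cone $K\cap\ker M_1$, and use Lemma~\ref{schur}.
\end{proof}

A \textit{standard Gaussian} map has independent $N(0,1)$ entries in orthonormal bases. If it has size $p\times q$, then
\begin{equation}\label{gauss}
\E\|G\|\le\sqrt p+\sqrt q,\qquad \E\|G\|^2\le(\sqrt p+\sqrt q)^2+1.
\end{equation}
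The first bound is in~\cite{DS}, and the second follows from it by the Gaussian Poincar\'e inequality. We need the following variant of Kashin's theorem. Write $\mathcal Q_N:=N^{-1/2}[-1,1]^N$.

\begin{lemma}\label{kashin}
For $\tau>0$ and $L\ge1$ there is $c_*(\tau,L)>0$ with the following property. Let $V\subset\R^N$ be a subspace of dimension $d\ge\max\{(1+\tau)s,N/2\}$. Let $T:V\to W$ be an isomorphism with $\|T\|,\|T^{-1}\|\le L$, and let $\Lambda:W\to\R^s$ be a contraction. If $G:W\to\R^s$ is standard Gaussian and $\Gamma:=G/(40\sqrt d)$, then with probability at least $4/5$,
$$\|\Gamma\|\le1/2\quad\text{and}\quad(\Lambda+\Gamma)T(V\cap\mathcal Q_N)\supset c_*(\tau,L)\,\B.$$
\end{lemma}

\begin{proof}
By~\eqref{gauss}, $\|\Gamma\|\le1/2$ with probability at least $9/10$. Let $h$ be the support function of $T(V\cap\mathcal Q_N)$, and let $\mathcal O$ be the unit ball of $\ell_1^N$. By duality, $h(u)\le t$ if and only if $T\T u\in t\sqrt N P_V\mathcal O$. Each point of $P_V\mathcal O$ has a preimage in $\mathcal O$ with at most $d$ nonzero coordinates. Thus
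$${\rm vol}_d(P_V\mathcal O)\le\binom Nd\frac{2^d}{d!}\le(8e/d)^d.$$
For a unit $v$, the density of $(\Lambda+\Gamma)\T v$ is at most $(16\sqrt d)^d$. Therefore
$$\mathbb P\{h((\Lambda+\Gamma)\T v)\le t\}\le(500Lt)^d.$$
For $t\le1/(500L)$, take a $t/(3L)$-net of the unit sphere of $\R^s$ with at most $(7L/t)^s$ points. The probability that the last event occurs at some point of the net is at most $(3500L^2(500Lt)^\tau)^s$. This is at most $1/10$ for a small $t=t(\tau,L)$. When $\|\Gamma\|\le1/2$, the function $v\mapsto h((\Lambda+\Gamma)\T v)$ is $\frac32L$-Lipschitz. So, with probability at least $4/5$, it is at least $t/2$ on the whole sphere. Take $c_*=t/2$.
\end{proof}

\section{Split Equality Problems}\label{sep}

Our main result is the following.

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that, for all nonempty closed convex $C,Q$, all $\bar M\in\R^{l\times(n+m)}$ and all $\e>0$, the ball of radius $\e$ about $\bar M$ contains an open ball $\mathcal U$ of radius $c\,\e\,l^{-1/4}$ with one of these properties:
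\begin{itemize}
\item[\rm(a)] {\rm(SEP)} is regular for every $M\in\mathcal U$;
\item[\rm(b)] {\rm(SEP)} has no nonzero solution for any $M\in\mathcal U$.
\end{itemize}
In both cases $S$ is Lipschitz-like at every point of its graph over $\mathcal U$. If $C$ and $Q$ are cones, then moreover
\begin{equation}\label{lip}
\dist(u',S(M))\le\frac{l^{1/4}}{c\,\e}\,\|u'\|\,\|M-M'\|\qquad(M,M'\in\mathcal U,\ u'\in S(M')).
\end{equation}
\end{theorem}

In the language of condition numbers, the result takes the following form.

\begin{theorem}\label{conic}
There is an absolute constant $c>0$ such that, for every closed convex cone $K\subset\R^n$, every $\bar M\in\R^{l\times n}$ and every $\e>0$,
$$\max_{\|M-\bar M\|\le\e}\rho_K(M)\ge c\,\e\,l^{-1/4}.$$
\end{theorem}

\begin{remark}
If $K$ is a subspace, the singular value decomposition gives the lower bound $\e$. The next example shows that sign constraints alone force the loss of $l^{1/4}$ in both theorems.
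\end{remark}

\begin{example}\label{sharp}
Let $l\ge3$, $N\ge l^{3/2}$, $C=\R^{N+1}_+$, $Q=\{0\}$, $\bar B=0$, and
$$\bar A(x,t):=\Big(\sum_{j=1}^Nx_j-l^{1/4}t\Big)v_0,$$
where $v_0\in\R^l$ is a unit vector. We claim that, for $0<\e\le1$,
\begin{equation}\label{upper}
\rho_C(\bar A+E)\le4\e\,l^{-1/4}\quad\text{whenever }\|E\|\le\e.
\end{equation}

Put $A=\bar A+E$. Since $\sum_j\|Ee_j\|^2\le l\e^2$, some $j\le N$ has $\|Ee_j\|\le\e l^{-1/4}$. The vector $e_j+l^{-1/4}e_{N+1}$ lies in $C\cap\ker\bar A$. Hence $\inj_C(A)\le2\e l^{-1/4}$.

Next consider the polyhedron
$$\{v\in\R^l:\ v\perp v_0,\ v\perp Ee_{N+1},\ |\langle v,Ee_j\rangle|\le\e\ \ (j\le N)\}.$$
Either it is unbounded, or it has a vertex $v$ with at least $l-2$ active inequalities. At such a vertex, $\e^2\|v\|^2\ge\|E\T v\|^2\ge(l-2)\e^2$. In both cases, rescaling gives a unit $v$ orthogonal to $v_0$ and $Ee_{N+1}$, with $|\langle v,Ee_j\rangle|\le\e/\sqrt{l-2}$ for $j\le N$. Choose $z=(x,t)\in C\cap\B$ with $Az=\sur_C(A)\,v$. The equation $\langle v_0,Az\rangle=0$ gives $\sum_jx_j\le l^{1/4}+1$. Thus
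$$\sur_C(A)=\langle v,Ez\rangle\le\frac{(l^{1/4}+1)\e}{\sqrt{l-2}}\le4\e\,l^{-1/4},$$
which proves~\eqref{upper}.

By Remark~\ref{renegar}, every closed ball of radius $4\e l^{-1/4}$ centered within $\e$ of $(\bar A,\bar B)$ contains a nonregular problem with a nonzero solution. By Theorem~\ref{crit}, $S$ is not Lipschitz-like there.
\end{example}

The idea of the proof is as follows. If no nearby map is well posed, then all nearby maps have many approximate kernel vectors in the cone. From these vectors we build one map that is quantitatively surjective on all but a bounded number of rows. Lemmas~\ref{schur} and~\ref{few} handle the remaining rows.

In the next two lemmas, $K\subset Z$ is a closed convex cone, $\bar M:Z\to Y$ is linear, $\delta>0$, and we assume
\begin{equation}\label{fail}
\rho_K(M)<\delta\quad\text{whenever }\|M-\bar M\|\le1/2.
\end{equation}

\begin{lemma}\label{kernel}
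If $\|M-\bar M\|\le1/4$ and $f,f'\in K^*\cap\B$, then there is a unit $z\in K$ with
$$\|Mz\|\le3\delta,\qquad\langle f,z\rangle\le16\delta,\qquad\langle f',z\rangle\le16\delta.$$
\end{lemma}

\begin{proof}
Since $\sur_K(M)<\delta$, there is a unit $v$ with $\langle v,Mz\rangle\ge-\delta$ on $K\cap\B$. By~\eqref{fail} for $M+\frac18v\otimes(f+f')$, some unit $z\in K$ has $\|Mz+\frac18\langle f+f',z\rangle v\|<\delta$. Pairing with $v$ gives $\langle f+f',z\rangle\le16\delta$. Both $\langle f,z\rangle$ and $\langle f',z\rangle$ are nonnegative, and the three estimates follow.
\end{proof}

The next lemma describes one stage. It is essential that $\kappa_0$ does not depend on $\theta$.

\begin{lemma}\label{stage}
There are an absolute constant $\kappa_0\ge1$ and, for each $\theta\in(0,1/8]$, a constant $\kappa_\theta\ge\kappa_0$ with the following property. Let $\e>0$, $\|M-\bar M\|+\e\le1/4$, and let $F\subset Y$ be a subspace of dimension $s\ge24/\theta$. Then there exist a contraction $E:Z\to F$, a subspace $F'\subset F$, and $w\in Z$ with
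$$\dim F'\le\theta s,\qquad\|w\|\le\kappa_\theta(1+\delta\sqrt s),$$
such that every $b\in F$ with $\|b\|\le\e$ admits $\zeta\in Z$ and $b'\in F'$ satisfying
$$w+\zeta\in K,\qquad\|(M+\e E)\zeta-b-b'\|\le\kappa_\theta\delta,\qquad\|b'\|\le\kappa_0\e,\qquad\|\zeta\|\le\kappa_\theta.$$
If $F'\ne\{0\}$, the last bound holds with $\kappa_0$ in place of $\kappa_\theta$.
\end{lemma}

\begin{proof}
By~\eqref{beta}, we may replace $w$ by $P_{K^*}w$ at the end. So it suffices to bound $\beta(w)$ instead of $\|w\|$. Put
$$r:=\lfloor\theta s/12\rfloor\ge\theta s/24,\qquad\eta:=\sqrt{r/s}<1/8,\qquad N:=s+3r.$$
For $f\in K^*\cap\B$, call $(z,y)\in K\times F$ \textit{$f$-admissible} if
$$\|z\|=1,\qquad\|y\|\le1,\qquad\|Mz-\e y\|\le4\delta,\qquad\langle f,z\rangle\le16\delta.$$

\medskip
{\sc Case 1:} \textit{For every $f\in K^*\cap\B$ and every subspace $W\subset Z\times F$ with $\dim W<N$, some $f$-admissible pair has distance greater than $\eta$ from $W$.}

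Choose $p_j=(z_j,y_j)$, $j=1,\dots,N$, successively. Write $w_j:=z_1+\dots+z_j$ and $w_0:=0$. Let $f_j$ be the normalization of $P_{K^*}w_{j-1}$, or zero if this vector vanishes. Take $p_j$ to be $f_j$-admissible and at distance greater than $\eta$ from the span of its predecessors. By~\eqref{beta},
$$\beta(w_j)^2\le\|P_{K^*}w_{j-1}+z_j\|^2\le\beta(w_{j-1})^2+32\delta\beta(w_{j-1})+1.$$
Thus $\beta_*:=\max_j\beta(w_j)$ satisfies $\beta_*^2\le N(32\delta\beta_*+1)$, and
\begin{equation}\label{perc}
\beta(w_N)\le32\delta N+\sqrt N.
\end{equation}

For $\xi\in\R^N$ put $T\xi:=\sum_j\xi_jp_j$ and $D\xi:=(4\delta)^{-1}\sum_j\xi_j(Mz_j-\e y_j)$. The singular values $\sigma_1\ge\dots\ge\sigma_N$ of $T$ satisfy $\prod_j\sigma_j\ge\eta^N$ and $\sum_j\sigma_j^2\le2N$. The arithmetic--geometric mean inequality gives $\eta^N\le2^N\sigma_{N-r}^r$. Hence
$$\|T\xi\|\ge(\eta/2)^{N/r}\|\xi\|$$
on a subspace of codimension $r$. The trace of $T\T T+D\T D$ is at most $3N$, so
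$$\|T\xi\|^2+\|D\xi\|^2\le(3N/r)\|\xi\|^2$$
on another subspace of codimension $r$. Their intersection $V$ has dimension at least $s+r\ge N/2$. The constants in both estimates are controlled by $\theta$ alone.

Apply Lemma~\ref{kashin} with $\tau=\theta/24$, $W=TV$ and $\Lambda=\Lambda_0|_W$. Extend the resulting $\Gamma$ by zero on $W^\perp$ and use~\eqref{normal}. We obtain a contraction $E:Z\to F$ and $c_\theta>0$, depending only on $\theta$, with
$$\Lambda_ET(V\cap\mathcal Q_N)\supset c_\theta(F\cap\B).$$
Given $b$, choose $\xi\in V\cap\mathcal Q_N$ with $\Lambda_ET\xi=c_\theta b/\e$. Put
$$\zeta:=c_\theta^{-1}\sum_j\xi_jz_j,\qquad w:=\frac{w_N}{c_\theta\sqrt N}.$$
Then $w+\zeta\in K$ and $(M+\e E)\zeta-b=4\delta D\xi/c_\theta$. Together with~\eqref{perc}, this proves the assertion with $F'=\{0\}$.

\medskip
{\sc Case 2:} \textit{There are $f_0\in K^*\cap\B$ and a subspace $W\subset Z\times F$ with $\dim W<N$ such that all $f_0$-admissible pairs lie within $\eta$ of $W$.}

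\smallskip
\textit{Step 1: the choice of $E$.}
Take a singular value decomposition $\Lambda_0|_W=\sum_{j=1}^q\sigma_jv_j\otimes p_j$, where $q=\min\{\dim W,s\}$ and zero singular values are allowed. Put $\Gamma:=\frac13\sum_jv_j\otimes p_j$. Let $E$ be given by~\eqref{normal}, so that $\|E\|\le1/2$.

The orthogonal complement $W_0$ of the $p_j$ in $W$ lies in $Z\times\{0\}$ and has dimension at most $3r$. So there is a contraction $P:Z\to\R^{3r}$ with $\|Pz\|=\|P_{W_0}(z,y)\|$. The map $\Lambda_0+\Gamma$ is bounded below by $1/3$ on the span of the $p_j$, vanishes on $W_0$, and is a contraction on $W^\perp$. Also $\|(\Lambda_0+\Gamma)p\|\le\frac43\|\Lambda_Ep\|$. Consequently
\begin{equation}\label{control}
\|p\|\le4\|\Lambda_Ep\|+\|Pz\|+4\dist(p,W)\qquad(p=(z,y)\in Z\times F).
\end{equation}

\smallskip
\textit{Step 2: a random admissible pair.}
Let $G:\R^{3r}\to F$ be standard Gaussian and $H:=G/(40\sqrt s)$. The event $\|H\|\le1/2$ has probability at least $9/10$. For such $H$, the map $E+HP$ is a contraction. Consider the compact set
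$$\mathcal A_H:=\{z\in K:\ \|z\|=1,\ \|(M+\e E+\e HP)z\|\le3\delta,\ \langle f_0,z\rangle\le16\delta\}.$$
By Lemma~\ref{kernel}, every $f\in K^*\cap\B$ takes a value at most $16\delta$ on $\mathcal A_H$. By the minimax theorem, there is a finitely supported probability measure on $\mathcal A_H$ whose barycenter has $\beta\le16\delta$.

Partition $\{\|H\|\le1/2\}$ into finitely many Borel sets of diameter at most $\delta$, and fix such a measure for one point of each set. Given $H$, draw $z$ from the measure of its set. Put $z:=0$ if $\|H\|>1/2$. Define
$$a:=Pz,\quad y:=-Ez-Ha,\quad p:=(z,y),\quad g:=\Lambda_Ep=-Ha,\quad e:=Mz-\e y.$$
These random vectors are bounded, and $\beta(\E z)\le16\delta$ by convexity. When $\|H\|\le1/2$, the pair $p$ is $f_0$-admissible, and~\eqref{control} gives $1\le3\|a\|+4\eta$. Thus
\begin{equation}\label{mass}
\mathbb P\{\|a\|\ge1/6\}\ge9/10.
\end{equation}
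In all cases $\|a\|\le1$, $\|e\|\le4\delta$ and $\dist(p,W)\le\eta$.

\smallskip
\textit{Step 3: upper estimates.}
For a bounded random vector $\chi$, let $\Pi_\chi$ be the orthogonal projector onto $r$ leading eigenvectors of $\E(\chi\otimes\chi)$, or the identity if the dimension is at most $r$. If $\phi$ is a random variable with $|\phi|\le1$ and $\E(\phi\,\Pi_\chi\chi)=0$, then
\begin{equation}\label{trim}
\|\E(\phi\chi)\|^2\le\E\|\Pi_\chi\chi\|^2/r.
\end{equation}
Indeed, $\E(\phi\chi)\in\ker\Pi_\chi$. For a unit $u$ in this kernel, $(\E\,\phi\langle u,\chi\rangle)^2\le\E\langle u,\chi\rangle^2$, which is at most the mean of the $r$ largest eigenvalues.

Let $\mathcal J$ be the space of scalar random variables spanned by the coordinates of $a$ and of $\Pi_\chi\chi$ for $\chi=g$, $P_{W^\perp}p$ and $e$. Then $\dim\mathcal J\le6r$. For $|\phi|\le1$ with $\phi\perp\mathcal J$, write $\hat\chi:=\sqrt s\,\E(\phi\chi)$. The projector $\Pi_g$ is deterministic, so~\eqref{gauss} gives
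$$\E\|\Pi_gg\|^2\le\E\|\Pi_gH\|^2\le r/s.$$
From~\eqref{trim} and then~\eqref{control} we obtain
\begin{equation}\label{hats}
\|\hat g\|\le1,\quad P\hat z=0,\quad\dist(\hat p,W)\le1,\quad\|\hat e\|\le4\delta/\eta,\quad\|\hat z\|\le8.
\end{equation}

\smallskip
\textit{Step 4: a lower estimate.}
The set $\mathcal G\subset F$ of all these vectors $\hat g$ is convex, and it is compact by weak$^*$ compactness of the set of allowed $\phi$. By the Hahn--Banach theorem, its support function is
$$h(v)=\sqrt s\,\min_{\psi\in\mathcal J}\E|\langle v,g\rangle-\psi|.$$
Let $c_1:=c_*(1,1)/13$ and $k:=12r$. We claim that
\begin{equation}\label{spread}
h(v_1)+\dots+h(v_k)\ge c_1k\quad\text{for all orthonormal }v_1,\dots,v_k\in F.
\end{equation}

Let $\psi_i$ attain the minimum for $v_i$. The random vector $(\psi_i)_{i\le k}$ takes its values in a fixed subspace of $\R^k$ of dimension at most $6r$. Let $V$ be its orthogonal complement and $d:=\dim V\ge6r$. The map $G_1\xi:=G\T\sum_i\xi_iv_i$ from $V$ to $\R^{3r}$ is standard Gaussian. For every $\xi\in V\cap\mathcal Q_k$,
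$$\sum_i|\langle v_i,g\rangle-\psi_i|\ge\sqrt k\,\Big|\sum_i\xi_i\langle v_i,g\rangle\Big|=\frac{\sqrt k}{40\sqrt s}|\langle G_1\xi,a\rangle|.$$
By Lemma~\ref{kashin} with $T=I$ and $\Lambda=0$, the set $G_1(V\cap\mathcal Q_k)$ contains $40\sqrt d\,c_*(1,1)\B$ with probability at least $4/5$. With probability at least $7/10$, this event and the one in~\eqref{mass} both occur; no independence is needed. Maximizing over $\xi$ and taking expectations gives
$$\sum_ih(v_i)\ge\tfrac7{60}c_*(1,1)\sqrt{kd}\ge c_1k,$$
which is~\eqref{spread}.

Let $F'$ be the span of a maximal orthonormal family in $F$ on which $h<c_1$. By~\eqref{spread}, $\dim F'<k\le\theta s$. By maximality, $h\ge c_1$ on the unit sphere of $F\cap F'^\perp$. So the projection of $\mathcal G$ onto this subspace contains its ball of radius $c_1$. Given $b$, we can therefore choose $\phi$ with $\hat g-c_1b/\e\in F'$. Put
$$\zeta:=\hat z/c_1,\qquad b':=\e\hat g/c_1-b,\qquad w:=\sqrt s\,\E z/c_1.$$
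Then $w+\zeta=\sqrt s\,\E((1+\phi)z)/c_1\in K$ and $(M+\e E)\zeta-b-b'=\hat e/c_1$. Also $\beta(w)\le16\delta\sqrt s/c_1$. By~\eqref{hats}, the assertion holds with $\kappa_0:=1+8/c_1$.
\end{proof}

We now iterate the stages. Assumption~\eqref{fail} is no longer in force.

\begin{lemma}\label{core}
There is an absolute constant $c_0\in(0,1]$ such that, for every closed convex cone $K\subset X\times Y$ with $\dim Y=l\ge1$, some contraction $E:X\to Y$ has $\rho_K(\Lambda_E)\ge c_0l^{-1/4}$.
\end{lemma}

\begin{proof}
Put $Z:=X\times Y$ and $\bar M:=\Lambda_0$. By~\eqref{normal}, it suffices to find $M'$ with $\|M'-\bar M\|\le1/2$ and $\rho_K(M')\ge c'l^{-1/4}$ for an absolute $c'>0$. Set
$$\alpha:=4\kappa_0,\qquad\theta:=(2\alpha)^{-4},\qquad s_*:=\lceil24/\theta\rceil,\qquad\delta:=\frac{l^{-1/4}}{32\kappa_\theta}.$$
If $l\le s_*$, use Lemma~\ref{few}. If~\eqref{fail} is false, we are done. So assume $l>s_*$ and~\eqref{fail}.

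Let $\e_i:=2^{-i-3}$, $M_0:=\bar M$ and $F_0:=Y$. As long as $s_i:=\dim F_i\ge s_*$, apply Lemma~\ref{stage} to $(M_i,\e_i,F_i)$. It gives $E_i$, $F_{i+1}$ and $w_i$, and we put $M_{i+1}:=M_i+\e_iE_i$. This is legitimate because $\sum_i\e_i=1/4$. Stop at the first $k$ with $s_k<s_*$, and put $M:=M_k$. Since $1\le s_i\le\theta^il$ for $i<k$,
\begin{equation}\label{sums}
\sum_{i<k}\alpha^i\le2l^{1/4},\qquad\sum_{i<k}\alpha^i\sqrt{s_i}\le2\sqrt l.
\end{equation}

Take $b_0\in Y$ with $\|b_0\|\le1/8$. Given $b_i\in F_i$ with $\|b_i\|\le\alpha^i\e_i$, apply the conclusion of Lemma~\ref{stage} to $b_i/\alpha^i$ and multiply by $\alpha^i$. We get $\zeta_i$ and $b_i'\in F_{i+1}$ with
$$\alpha^iw_i+\zeta_i\in K,\qquad\|M_{i+1}\zeta_i-b_i-b_i'\|\le\kappa_\theta\delta\alpha^i.$$
The map $M-M_{i+1}$ has range in $F_{i+1}$ and norm at most $\e_i$. Hence
$$b_{i+1}:=-b_i'-(M-M_{i+1})\zeta_i$$
lies in $F_{i+1}$. If $i+1<k$, then $F_{i+1}\ne\{0\}$, and so $\|b_{i+1}\|\le2\kappa_0\alpha^i\e_i=\alpha^{i+1}\e_{i+1}$. The construction therefore continues up to $b_k$.

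Put $w:=\sum_{i<k}\alpha^iw_i$ and $\zeta:=\sum_{i<k}\zeta_i$. The vector $w$ does not depend on $b_0$. Telescoping and~\eqref{sums} give
$$w+\zeta\in K,\qquad\|w+\zeta\|\le6\kappa_\theta l^{1/4},\qquad\|M\zeta-b_0+b_k\|\le1/16.$$
The subspace $Y_1:=(F_k+\R Mw)^\perp$ has codimension at most $s_*$. For a unit $v\in Y_1$, the choice $b_0=v/8$ yields $\langle v,M(w+\zeta)\rangle\ge1/16$. Thus, as a map into $Y_1$,
$$\sur_K(P_{Y_1}M)\ge\frac{l^{-1/4}}{96\kappa_\theta}.$$
If $Y_1=Y$, take $M'=M$. Otherwise apply Lemma~\ref{few} with $\e=1/4$ to the remaining rows and the cone $K\cap\ker P_{Y_1}M$. There are at most $s_*$ such rows, and $s_*$ is absolute. Lemma~\ref{schur} gives the required $M'$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{conic}.}
Apply Lemma~\ref{core} to the cone $\{(u,\bar Mu/\e):u\in K\}$ and put $M:=\bar M+\e E$. We have $\Lambda_E(u,\bar Mu/\e)=Mu/\e$ and $\|u\|\le\|(u,\bar Mu/\e)\|$. Hence $\rho_K(M)\ge c_0\e l^{-1/4}$. \hfill$\Box$

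\medskip
\noindent\textbf{Proof of Theorem~\ref{main}.}
Let $K$ be the closed convex cone generated by
$$\Omega:=\{(u,2\bar Mu/\e):u\in C\times Q\}.$$
Take $E$ from Lemma~\ref{core}, and put
$$\gamma:=\tfrac12c_0l^{-1/4},\qquad\mathcal U:=\{\bar M+\tfrac\e2E':\|E'-E\|<\gamma\}.$$
This ball has the required size with $c=c_0/4$, and it lies within $\e$ of $\bar M$. For $M=\bar M+\frac\e2E'$ we have $\Lambda_{E'}(u,2\bar Mu/\e)=2Mu/\e$. One of the two numbers $\sur_K(\Lambda_{E'})$ and $\inj_K(\Lambda_{E'})$ exceeds $\gamma$ throughout the ball.

If it is the first, no $v\ne0$ is nonnegative on $M(C\times Q)$. Thus (a) holds, and Theorem~\ref{crit} gives the Lipschitz-likeness. If it is the second, then (b) holds and $S$ is constant on $\mathcal U$.

For cones, $K=\Omega$, and~\eqref{lip} is trivial in case (b). In case (a), there is $u''\in C\times Q$ with $Mu''=-Mu'$ and
$$\|u''\|\le\frac2{\e\gamma}\|Mu'\|\le\frac2{\e\gamma}\|M-M'\|\,\|u'\|.$$
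Since $u'+u''\in S(M)$, this proves~\eqref{lip}. \hfill$\Box$

\section{Split Feasibility Problems}\label{sfp}

In (SFP) only $A$ may be changed. The same law holds, and duality lets us use the smaller of the two dimensions.

\begin{theorem}\label{sfpthm}
Let $C\subset\R^n$ and $Q\subset\R^m$ be nonempty closed convex sets, $\bar A\in\R^{m\times n}$ and $\e>0$. All assertions of Theorem~\ref{main} hold for {\rm(SFP)} and $S_1$, with $l:=\min\{m,n\}$ and an absolute constant $c>0$.
\end{theorem}

Example~\ref{sharp} is also an instance of (SFP), so the exponent is again optimal. In particular, no positive margin is valid in all dimensions. A qualitative statement nevertheless survives in Hilbert spaces.

\begin{theorem}\label{hilbert}
Let $C\subset H_1$ and $Q\subset H_2$ be closed convex cones in real Hilbert spaces, with $H_2$ separable. There is a norm-open dense set of bounded operators $A:H_1\to H_2$ over which $S_1$ is Lipschitz-like at every point of its graph.
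\end{theorem}

The following remark and examples show that both assumptions are needed.

\begin{remark}\label{obstruct}
Let $0\in C$ and $Q=\{0\}$. If $S_1$ is Lipschitz-like at $(A,x)$ with $x\ne0$, then $AC$ is absorbing. Indeed, for $b\in H_2$ and small $t>0$, the operator $A-tb\otimes x$ has a solution $x_t$ near $x$, and $Ax_t=t\langle x,x_t\rangle b$.

Now suppose that, in some open set of operators, $AC$ is never absorbing and the operators with a nonzero solution are dense. Then $S_1$ is Lipschitz-like at no point of its graph over that set. This includes the zero solution, because nonzero solutions can be scaled toward zero and Lipschitz-likeness passes to nearby points of the graph.
\end{remark}

\begin{example}
Let $H_1=H_2=\ell_2$, $Q=\{0\}$ and $C=\{x:|x_j|\le1/j\ \ \forall j\}$. Every $AC$ is compact, hence not absorbing. Every $A$ at distance less than one from the backward shift has index one, so it has a nonzero kernel vector. Approximate this vector by a finitely supported $x$. Then $A-Ax\otimes x/\|x\|^2$ is close to $A$ and has a small multiple of $x$ as a solution. By Remark~\ref{obstruct}, this whole open ball of operators is unstable.
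\end{example}

\begin{example}
Let $H_2$ have an orthonormal basis $(v_\alpha)$ of cardinality $\aleph_1$, and let $J$ be a set of cardinality $\aleph_2$. Take $H_1=\ell_2(\mathbb N\times J)\times\ell_2(\mathbb N)$, $Q=\{0\}$, and the closed convex cone
$$C:=\Big\{(x,t):\sum_{j\in J}|x_{kj}|\le kt_k\ \text{ for all }k\ge1\Big\}.$$
Let $A$ be any bounded operator. Each $A^*v_\alpha$ has countable support. So for each $k$ there is $j$ with $A(e_{kj},0)=0$. Since $(e_{kj},e_k/k)\in C$, we get $\inj_C(A)=0$. Thus operators with a nonzero solution are dense.

By Bessel's inequality, each coordinate belongs to only countably many of these supports. Hence uncountably many of the $A^*v_\alpha$ have pairwise disjoint supports that avoid the $t$-coordinates. Given $\eta>0$, there is $k_0$ such that infinitely many of them have norm at most $\eta$ on the coordinates with $k>k_0$. Let $v$ be the sum of $N$ of the corresponding $v_\alpha$, divided by $\sqrt N$. Then $\|v\|=1$ and
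$$\langle v,Az\rangle\le\eta+k_0^2\|A\|/\sqrt N\qquad(z\in C\cap\B).$$
So $\sur_C(A)=0$, and $AC$ is not absorbing by Baire's theorem. By Remark~\ref{obstruct}, $S_1$ is Lipschitz-like at no point of its graph.
\end{example}

\noindent\textbf{Proof of Theorem~\ref{sfpthm}.}
Let $K$ be the closed convex cone generated by
\begin{equation}\label{omega}
\Omega:=\{(x,2(\bar Ax-y)/\e):x\in C,\ y\in Q\}.
\end{equation}
We claim that some contraction $E$ has $\rho_K(\Lambda_E)\ge\frac13c_0\min\{m,n\}^{-1/4}$. For $m\le n$, use Lemma~\ref{core}. For $n<m$, apply that lemma to $-K^*$ with the two factors interchanged. It gives a contraction $E$ such that $\Lambda'(x',v):=x'-E\T v$ satisfies
$$\rho_{-K^*}(\Lambda')\ge\gamma:=c_0n^{-1/4}.$$

Suppose $\inj_{-K^*}(\Lambda')\ge\gamma$. For a unit $v$, the vector $p:=\Lambda_E\T v$ lies in $\ker\Lambda'$ and has norm at least one. For $p'\in-K^*$ we have $\gamma\|p'\|\le2\|p-p'\|$, and so $1\le3\|p-p'\|/\gamma$. Therefore $\sur_K(\Lambda_E)\ge\gamma/3$.

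Suppose $\sur_{-K^*}(\Lambda')\ge\gamma$. For $(x,y)\in K$ with $x\ne0$, choose $(x',v)\in(-K^*)\cap\B$ with $x'-E\T v=\gamma x/\|x\|$. Then
$$0\ge\langle x',x\rangle+\langle v,y\rangle=\gamma\|x\|+\langle v,y+Ex\rangle.$$
Thus $\gamma\|x\|\le\|y+Ex\|$ on $K$. Since $\|(x,y)\|\le2\|x\|+\|y+Ex\|$, we get $\inj_K(\Lambda_E)\ge\gamma/3$. The claim follows.

For $A=\bar A+\frac\e2E'$, the map $\Lambda_{E'}$ sends the point displayed in~\eqref{omega} to $2(Ax-y)/\e$. The proof of Theorem~\ref{main} now gives the alternative (a) or (b) and the Lipschitz-likeness. For cones, $K=\Omega$. In case (a), given $x'\in S_1(A')$, solve $Ax''-y''=(A'-A)x'$ with $x''\in C$, $y''\in Q$ and $\|x''\|$ bounded as before. Then $x'+x''\in S_1(A)$, which gives~\eqref{lip}. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{hilbert}.}
We may assume $H_2\ne\{0\}$. The numbers $\sur_K$ and $\inj_K$, formula~\eqref{normal}, Lemma~\ref{kernel} and the Lipschitz estimate for cones just given all carry over to Hilbert spaces. In view of the cone~\eqref{omega}, it suffices to show that $\{\rho_K>0\}$ is dense among the operators $Z\to H_2$, for every closed convex cone $K$ in a Hilbert space $Z$. Suppose not. After scaling, $\rho_K$ vanishes on the closed ball of radius $1/2$ about some $\bar M$.

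First suppose that, for every finite-dimensional $F\subset Z$, the infimum of $\|\bar Mz\|+\|P_Fz\|$ over unit $z\in K$ is zero. Gram--Schmidt orthogonalization then gives $z_j\in K$ and an orthonormal sequence $(e_j)$ with
$$\sum_j\big(\|z_j-e_j\|+\|\bar Mz_j\|\big)\le1/16.$$
Let $(v_j)$ be an orthonormal basis of $H_2$, and put $M:=\bar M+\frac14\sum_jv_j\otimes(e_{2j-1}-e_{2j})$. Then $\|M-\bar M\|<1/2$. For a unit $v=\sum_ja_jv_j$, the vector $z:=\sum_j(a_j^+z_{2j-1}+a_j^-z_{2j})$ lies in $K$ and satisfies $\|z\|\le2$ and $\langle v,Mz\rangle\ge1/8$. So $\sur_K(M)>0$, a contradiction.

Hence there are a finite-dimensional $F$ and $\eta\in(0,1/4]$ such that $\|Mz\|+\|P_Fz\|\ge\eta\|z\|$ on $K$ whenever $\|M-\bar M\|\le\eta$. Fix such an $M$. Let $\delta\to0$ in Lemma~\ref{kernel} and take weak limits. For each $f\in K^*$, this shows that the weakly compact set
$$\{z\in K\cap\B:\ Mz=0,\ \langle f,z\rangle=0,\ \|P_Fz\|\ge\eta\}$$
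is nonempty. Summing the functionals shows that these sets have the finite intersection property. A common point is nonzero and orthogonal to $K^*$, so it lies in the subspace $K_0:=K\cap(-K)$.

Thus no $M$ near $\bar M$ is injective on $K_0$. But the operators $K_0\to H_2$ that are bounded below or surjective are dense. To see this, write a polar decomposition $U|T|$ with $U$ an isometry or a coisometry, and consider $U(|T|+tI)$ for small $t>0$. So some $M$ near $\bar M$ maps $K_0$ onto $H_2$. By the open mapping theorem $\sur_K(M)>0$, again a contradiction. \hfill$\Box$

\section{Conclusion}\label{concl}

The criterion of~\cite{HXY} decides whether a given split problem is stable at a nonzero solution. We have determined how much stability is always available nearby. In finite dimensions, a change of size $\e$ secures a margin of order $\e\,l^{-1/4}$, and in general no more. In Hilbert spaces, density of stable operators persists for cones with a separable range space and can fail otherwise. We do not know whether a perturbation of the optimal order can be found in polynomial time for linear programs. Our extremal example uses about $l^{3/2}$ variables, and the sharp law in terms of the total number of variables and equations is also left open.

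\end{document}
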